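# Monotone Level Homogenisation for Circular Ensembles and Disordered Wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circular β ensemble of N levels is studied as a function of β. A measure of inhomogeneity is defined as a continuous, rotation invariant, submodular function of the cyclically ordered levels. It is proved that the mean of every such measure is nonincreasing in β, for every N and all 0 ≤ β ≤ ∞. The same is proved for the bulk limit Sine$_\beta$, for polynomially bounded measures involving finitely many levels or level counts. In particular, the gap probability, the number variance, and the means of convex functions of spacings of any order are monotone in β. The corresponding theorem is proved for the isotropic (DMPK) disordered wire with a uniformly random reflecting end, for any number of channels and for orthogonal, unitary, and symplectic symmetry. There the inhomogeneity is nondecreasing in the disorder and lies between its Dyson and Poisson values. A comparison with second differences is provided, including an example showing that this ordering does not control them in general.

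PACS: 05.40.-a, 02.50.-r, 05.45.Mt, 72.15.Rn

## I. INTRODUCTION

Random Matrix theory describes the fine structure of quantum spectra by a small family of probability laws [1,2]. In Dyson's circular ensemble the N levels $e^{ix_1},\dots,e^{ix_N}$ have the joint probability density function

$$
P_\beta(x_1,\dots,x_N)=\frac1{Z_{N,\beta}}\prod_{j<l}|e^{ix_j}-e^{ix_l}|^\beta .\tag{1}
$$

We denote this ensemble by CβE(N). The values β = 1, 2, 4 give the orthogonal, unitary, and symplectic ensembles. The value β = 0 gives the Poisson ensemble PE(N) of independent levels. By β = ∞ we mean the limit of (1), a uniformly rotated regular polygon.

As N → ∞, the unfolded levels $E_j=Nx_j/2\pi$ converge in law to a stationary point process [3]. For 0 < β < ∞ this is the process Sine$_\beta$, normalised here to unit density, which is also the bulk limit of the Gaussian β ensemble [4,5]. We write Sine$_0$ for the Poisson process and Sine$_\infty$ for the uniformly shifted integers.

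In the electrostatic analogy, (1) is the equilibrium law at inverse temperature β of charges with energy

$$
U=-\sum_{j<l}\ln|e^{ix_j}-e^{ix_l}| .\tag{2}
$$

Cooling lowers the mean energy, because its derivative in β is $-\mathrm{Var}\,U$. For another statistic Φ the derivative is $-\mathrm{Cov}(\Phi,U)$, which has no evident sign.

Duras [6] studied the second differences

$$
\Delta^2E_j=E_{j+2}-2E_{j+1}+E_j\tag{3}
$$

and their complex analogues. He compared the Poisson, Gaussian, and Ginibre ensembles, observed that the distributions peak at the origin, and formulated a law of *level homogenisation*. That criterion is met even by independent levels, so it does not rank the ensembles. We ask for the comparative law: does stronger repulsion, or weaker disorder, always make a spectrum more homogeneous?

The two ends of the temperature range are understood. The gas crystallises as β → ∞ [7] and becomes Poissonian as β → 0 [8]. Killip and Stoiciu [3] found clock, CβE, and Poisson limits for unitary band matrices, according to the strength of their random coefficients.

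Some inequalities are also known. The ordered levels in a convex potential have a log-concave and log-supermodular law [9]. A single normalised spacing is then dominated by an exponential variable in convex order [10]. The number of points of Sine$_\beta$ in one interval is a sum of independent Bernoulli variables [11], and is therefore dominated by a Poisson variable in the same sense. At the spectral edge, rescaled extreme eigenvalues for different β have been compared stochastically [12]. For disordered wires, the crossover from Wigner–Dyson to Poisson statistics was studied by supersymmetry in [13]. To our knowledge, no general inequality has been proved between the bulk statistics at two arbitrary temperatures, or at two arbitrary strengths of disorder.

We prove such inequalities for all continuous *submodular* statistics of the ordered levels. For smooth statistics, submodularity means $\partial_j\partial_l\Phi\le0$ for $j\ne l$. This class is not new. Written in terms of spacings, it is Hajek's class of multimodular functions [14]. Written in terms of positions, it is Murota's class of L-convex functions [15].

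We will show that the mean of each such statistic is:

- nonincreasing in β for CβE(N), and for Sine$_\beta$ if the statistic is local and polynomially bounded (Theorems 2 and 3);
- nondecreasing in each reflection coefficient of a one-channel chain with independent uniform phases (Theorem 1);
- nondecreasing in the disorder of an isotropic wire with W channels and a uniformly random reflecting end (Theorem 4, and Theorem 5 for local, polynomially bounded statistics of the continuous wire).

Finally, we will compare these results with the second difference criterion. All spectra considered here are real or unimodular. We make no claim about the Ginibre ensemble.

## II. MEASURES OF INHOMOGENEITY

Let $\mathcal X_N$ be the set of nondecreasing sequences $x=(x_j)_{j\in\mathbf Z}$ with $x_{j+N}=x_j+2\pi$. We use $x_1,\dots,x_N$ as co-ordinates. A configuration of N points on the circle determines such a sequence up to a shift of labels. The symbols ∨ and ∧ denote the termwise maximum and minimum.

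A *measure of inhomogeneity* is a continuous function $\Phi:\mathcal X_N\to\mathbf R$ which is invariant under $(x_j)\mapsto(x_j+c)$ and $(x_j)\mapsto(x_{j+1})$, and which is submodular:

$$
\Phi(x\vee y)+\Phi(x\wedge y)\le\Phi(x)+\Phi(y).\tag{4}
$$

It is bounded and uniformly continuous, since $\mathcal X_N$ is compact modulo translations. For two N-level ensembles we write $\mathcal A\preceq\mathcal B$, and say that $\mathcal A$ is more homogeneous, if $\mathbb E\,\Phi(\mathcal A)\le\mathbb E\,\Phi(\mathcal B)$ for every such Φ.

**Lemma 1.** *Every measure of inhomogeneity is a uniform limit of measures which are smooth near $\mathcal X_N$ and satisfy $\Phi_{jl}:=\partial_j\partial_l\Phi\le0$ on $\mathcal X_N$ for $j\neq l$. Every measure attains its minimum at $x^\circ_j=2\pi j/N$.*

*Proof.* Let ρ be a smooth probability density supported in $(-\pi/2N,\pi/2N)$. Extend $z\in\mathbf R^N$ periodically and put

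$$
\Phi_\epsilon(x)=\int\Phi\big((1-\epsilon)x+\epsilon x^\circ+\epsilon z\big)\prod_{j=1}^N\rho(z_j)\,dz .
$$

The argument of Φ has all spacings at least $\epsilon\pi/N$, so $\Phi_\epsilon$ is smooth near $\mathcal X_N$. It inherits both invariances. It also inherits (4), because the substitution is increasing in each co-ordinate separately. This gives the sign of the mixed derivatives. Clearly $\Phi_\epsilon\to\Phi$ uniformly.

By translation invariance the rows of the Hessian of $\Phi_\epsilon$ sum to zero. Its off-diagonal entries are nonpositive, so it is positive semidefinite. Hence Φ is convex. The average of N successive label shifts of x is a translate of $x^\circ$, and Jensen's inequality gives the last claim. ∎

Thus it suffices to test the relation ⪯ on smooth Φ. We do so in Sections III and IV.

**Lemma 2.** *Let $\mathcal A\preceq\mathcal B$ be rotation invariant ensembles, and let $\mathcal C$ be independent of them. Then the superpositions satisfy $\mathcal A\cup\mathcal C\preceq\mathcal B\cup\mathcal C$.*

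*Proof.* A sequence x is encoded by its staircase $t\mapsto\max\{j:x_j\le t\}$, and this encoding exchanges ∨ and ∧. Superposition with a fixed configuration z adds a fixed function to the staircase, so it commutes with ∨ and ∧. Therefore the average of $\Phi((x+c)\cup z)$ over $c\in[0,2\pi]$ is a measure of inhomogeneity of x. Apply the hypothesis to it and average over z. ∎

We now introduce local measures, which also make sense for infinite spectra. Let f be a continuous function on $\{u_0\le\dots\le u_m\}\subset\mathbf R^{m+1}$, and let $\tilde f$ be a function on the integer points of this set. We call them *local measures* if they are submodular, invariant under common translations, and bounded in modulus by a polynomial in $u_m-u_0$. Examples are

$$
\varphi(u_m-u_0),\qquad \max_i(u_i-a_i)-\min_i(u_i-b_i),\tag{5}
$$

where φ is continuous, convex, and of polynomial growth, and $a_i,b_i$ are constants.

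Consider a stationary spectrum $(E_j)$ of unit density, with staircase $\mathcal N(t)=\max\{j:E_j\le t\}$. Fix $t_0<\dots<t_m$ and a continuous, compactly supported probability density χ. We put

$$
\langle f\rangle=\mathbb E\sum_j\chi(E_j)f(E_j,\dots,E_{j+m}),\qquad
\langle\tilde f\rangle=\mathbb E\,\tilde f\big(\mathcal N(t_0),\dots,\mathcal N(t_m)\big).\tag{6}
$$

The first quantity is the mean seen from a typical level and does not depend on χ. For stationary spectra, ⪯ means that these means are ordered for all local measures and all $t_i$.

A rotation invariant N-level ensemble becomes a periodic stationary spectrum after unfolding. Its means (6) are the expectations of

$$
\frac1N\sum_{j=1}^Nf(E_j,\dots,E_{j+m}),\qquad
\frac1N\int_0^N\tilde f\big(\mathcal N(t_0+s),\dots,\mathcal N(t_m+s)\big)\,ds .\tag{7}
$$

Both are measures of inhomogeneity. For the second, continuity follows by dominated convergence, and (4) follows from the staircase encoding. Hence the order for N levels implies the stationary order.

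**Lemma 3.** *Let $\mathcal A_r\preceq\mathrm{PE}(N_r)$ be rotation invariant ensembles whose unfolded levels converge in law as point processes. Then the limit is a stationary spectrum of unit density. The means (6) converge for all translation invariant, polynomially bounded f and $\tilde f$, with f continuous.*

*Proof.* Let $\nu_t$ be the number of levels in $(0,t]$. The functions $e^\nu$ and $\mathbf 1_{\{\nu=0\}}$ are convex on the nonnegative integers, and no growth restriction is needed in (7). Comparison with independent levels gives

$$
\mathbb E\,e^{\nu_t}\le e^{(e-1)t},\qquad
\langle(u_1-u_0-t)_+\rangle=\mathbb P(\nu_t=0)\le e^{-t}.\tag{8}
$$

The limit is stationary, so it has no fixed atoms and the counts converge jointly in law. The first bound gives convergence of $\langle\tilde f\rangle$ and of the density.

The second bound shows that the limit almost surely extends to infinity in both directions. At such configurations $Y=\sum_j\chi(E_j)f(E_j,\dots,E_{j+m})$ is continuous in the vague topology, so Y converges in law. The second bound also controls all moments of a spacing, uniformly in r. Hence $\langle f^4\rangle$ is bounded. By Hölder's inequality,

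$$
\mathbb E\,Y^2\le\Big(\mathbb E\big[\textstyle\sum_j\chi(E_j)\big]^3\Big)^{1/2}\langle f^4\rangle^{1/2}.
$$

The right side is bounded, so $\mathbb E\,Y$ converges. ∎

## III. N-DIMENSIONAL CIRCULAR ENSEMBLE

For complex a with $|a|<1$ put

$$
M_a(t)=t-2\,\mathrm{Im}\ln(1-ae^{it}),\qquad M_a'(t)=\frac{1-|a|^2}{|1-ae^{it}|^2}>0 .\tag{9}
$$

Given reflection coefficients $\alpha_0,\dots,\alpha_{N-2}$ in the open unit disc, define the Prüfer phases

$$
\vartheta_0(x)=x,\qquad\vartheta_{k+1}(x)=x+M_{\alpha_k}(\vartheta_k(x)).\tag{10}
$$

They have positive derivatives, and $\vartheta_k(x+2\pi)=\vartheta_k(x)+2\pi(k+1)$. The N levels of the chain are the solutions of

$$
\vartheta_{N-1}(x)\equiv\eta\pmod{2\pi}.\tag{11}
$$

We assume that the $\alpha_k$ are independent and rotation invariant, and that η is an independent uniform angle. We denote the resulting ensemble by $\mathcal C(\alpha)$.

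We use the theorem of Killip and Nenciu [16], in the form given in [3, Section 2]. For 0 < β < ∞, the ensemble $\mathcal C(\alpha)$ equals CβE(N) when

$$
\mathbb P(|\alpha_k|>r)=(1-r^2)^{\beta(N-k-1)/2},\qquad 0\le r<1 .\tag{12}
$$

We first average a measure of inhomogeneity over a boundary phase. Let Θ be smooth, with $\Theta'>0$ and $\Theta(x+2\pi)=\Theta(x)+2\pi N$. Put

$$
x_j(\theta)=\Theta^{-1}(\theta+2\pi j),\qquad I[\Theta]=\frac1{2\pi}\int_0^{2\pi}\Phi(x(\theta))\,d\theta .\tag{13}
$$

Let Θ depend smoothly on a real parameter ε, and write

$$
w_j=\partial_\theta x_j>0,\qquad h_j=(\partial_\epsilon\Theta)(x_j),\qquad \dot h_j=(\partial^2_\epsilon\Theta)(x_j).
$$

Implicit differentiation gives $\partial_\epsilon x_j=-h_jw_j$. Hence $\partial_\epsilon h_j=\dot h_j-h_j\partial_\theta h_j$ and $\partial_\epsilon w_j=-\partial_\theta(h_jw_j)$, so that

$$
\partial_\epsilon^2x_j=\partial_\theta(h_j^2w_j)-\dot h_jw_j .\tag{14}
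$$

With $\Phi_j=\partial_j\Phi$, the chain rule yields

$$
\partial_\epsilon^2\Phi=\sum_{j,l}\Phi_{jl}h_jh_lw_jw_l+\sum_j\Phi_j\,\partial_\theta(h_j^2w_j)-\sum_j\Phi_j\dot h_jw_j .
$$

The shift $\theta\to\theta+2\pi$ permutes the terms of $\sum_j\Phi_jh_j^2w_j$ cyclically. We may therefore integrate the middle sum by parts without boundary terms. It becomes $-\sum_{j,l}\Phi_{jl}h_j^2w_jw_l$, and the diagonal terms cancel. We obtain

$$
\partial_\epsilon^2I=\frac1{2\pi}\int_0^{2\pi}\Big[\sum_{j<l}(-\Phi_{jl})\,w_jw_l\,(h_j-h_l)^2-\sum_j\Phi_j\dot h_jw_j\Big]d\theta .\tag{15}
$$

The first sum is nonnegative. In particular I is a convex functional of Θ. For nearest neighbour interactions, convexity of this kind goes back to Mather's work on twist maps [17].

Now we isolate one coefficient $\alpha_k=a$. Let $\Psi_x(t)$ be the value of $\vartheta_{N-1}$ obtained by running (10) from $\vartheta_{k+1}=x+t$. It has positive derivatives in both x and t, and

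$$
\Psi_x(t+2\pi)=\Psi_x(t)+2\pi,\qquad\Psi_{x+2\pi}(t)=\Psi_x(t)+2\pi(N-1-k).
$$

Define R by $\Psi_x(-R(x))=\eta$. Then $R'>0$ and $R(x+2\pi)=R(x)+2\pi(N-1-k)$.

Replace $\alpha_l$ by $e^{-i\theta}\alpha_l$ for all $l>k$, and replace η by η + θ. This preserves their joint law, even conditionally on all the moduli. It changes $\Psi_x(t)$ into $\Psi_x(t-\theta)+\theta$. Condition (11) becomes $\Theta_a(x)\equiv\theta$, where

$$
\Theta_a(x)=\vartheta_k(x)+R(x)-2\,\mathrm{Im}\ln\big(1-ae^{i\vartheta_k(x)}\big).\tag{16}
$$

Averaging over θ, we see that the mean of Φ given all the moduli equals the mean of $I[\Theta_{\alpha_k}]$ given all the moduli.

For each x, the function (16) is harmonic in a. Add the two instances of (15) with ε = Re a and ε = Im a. The terms containing $\dot h_j$ cancel, so $a\mapsto I[\Theta_a]$ is subharmonic in the unit disc. Its average over the circle $|a|=r$ is therefore nondecreasing in r.

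The functions $\vartheta_k$ and R do not involve $\alpha_k$. Consequently the mean of Φ given the moduli is nondecreasing in each modulus. Coupling the moduli monotonically, we have proved the following.

**Theorem 1.** *Let $(\alpha_k)$ and $(\alpha_k')$ be two sequences of N − 1 independent, rotation invariant variables in the open unit disc. If each $|\alpha_k|$ is stochastically smaller than $|\alpha'_k|$, then $\mathcal C(\alpha)\preceq\mathcal C(\alpha')$.*

The probabilities (12) decrease with β, so Theorem 1 applies to the circular ensembles. The values β = 0 and β = ∞ are included by weak continuity of (1). Moreover, the mean of a bounded function under (1) is real analytic in β > 0. If it is monotone, it is either constant or strictly monotone. This gives our main result.

**Theorem 2.** *For every N and all $0\le\beta'\le\beta\le\infty$,*

$$
\mathrm{C}\beta\mathrm E(N)\preceq\mathrm C\beta'\mathrm E(N).\tag{17}
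$$

*The mean of each measure of inhomogeneity is either strictly decreasing in β or independent of β.*

The case β′ = 0 is the hypothesis of Lemma 3. We may therefore let N → ∞ in (17).

**Theorem 3.** *For all $0\le\beta'\le\beta\le\infty$ one has $\mathrm{Sine}_\beta\preceq\mathrm{Sine}_{\beta'}$. That is, the means (6) of all local measures are nonincreasing in β.*

## IV. W-CHANNEL DISORDERED WIRE

With several channels the levels are no longer determined by a scalar phase such as (16). We replace its harmonicity by a wave equation, which every simple level satisfies as a function of a transfer matrix.

*The model.* Let $\mathbf F=\mathbf R,\mathbf C,\mathbf H$ for β = 1, 2, 4. Scalars act on column vectors of $\mathbf F^{2W}$ from the right. Put

$$
\Omega=\begin{pmatrix}0&-1_W\\1_W&0\end{pmatrix},\qquad G=\{g:\ g^*\Omega g=\Omega\}.\tag{18}
$$

Let K be the group of unitary elements of G. They commute with Ω. A subspace is Lagrangian if it has dimension W and the form $p^*\Omega q$ vanishes on it. The group K acts transitively on Lagrangian subspaces. We take $\Lambda_0=\mathbf F^W\oplus0$, and we let $\Lambda_1$ be uniform, that is, the image of $\Lambda_0$ under a Haar element of K.

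The wire consists of n free segments separated by barriers $g_1,\dots,g_{n-1}\in G$. A real number x is a level if there is a nonzero solution on $[0,n]$ of

$$
\psi'=\tfrac x2\,\Omega\psi,\qquad\psi(k+)=g_k\psi(k-),\qquad\psi(0)\in\Lambda_0,\qquad\psi(n)\in\Lambda_1 .\tag{19}
$$

Its multiplicity is the dimension over **F** of the space of solutions.

The Lie algebra $\mathfrak g$ of G consists of the matrices X for which ΩX is Hermitian. It is the sum of its Hermitian part $\mathfrak p$ and its anti-Hermitian part $\mathfrak k$, which is the Lie algebra of K. The form $B(X,Y)=\mathrm{Re}\,\mathrm{tr}\,XY$ is positive on $\mathfrak p$ and negative on $\mathfrak k$, and the two parts are orthogonal. Choose orthonormal bases $X_a$ of $\mathfrak p$ for B, and $Y_b$ of $\mathfrak k$ for −B.

Let $\mu_t$ be the law at time t of the solution of

$$
dg=\sum_aX_a\,g\circ d\xi_a,\qquad g(0)=1,\tag{20}
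$$

where the $\xi_a$ are independent standard Brownian motions. This is the isotropic model of Dorokhov, Mello, Pereyra, and Kumar (DMPK) [18], written as Brownian motion on a symmetric space [19]. The law $\mu_t$ is invariant under conjugation by K.

We denote by $\mathcal W(t)$ the ensemble of levels when the $g_k$ have laws $\mu_{t_k}$ and are independent of each other and of $\Lambda_1$.

*Elementary properties.* Regard (19) as a complex system. For quaternions this doubles W and all multiplicities. The components $\psi^\pm$ with $\Omega\psi^\pm=\pm i\psi^\pm$ are right and left moving waves. Each gains the factor $e^{ix/2}$ on crossing a segment in its own direction.

The matching conditions conserve the current $|\psi^+|^2-|\psi^-|^2$, and the boundary conditions make it vanish. They therefore express outgoing waves as unitary images of incoming waves. Thus x is a level exactly when $e^{-ix/2}$ is an eigenvalue of a unitary matrix $\mathcal S$ of size 2nW (4nW for quaternions). This matrix depends smoothly on the graphs of the barriers.

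Since $e^{\pi\Omega}=-1$, the levels are 2π-periodic, with N = nW levels per period. With a continuous local labelling they are locally Lipschitz functions of the barriers. A simple level is a smooth function of the barriers, and its eigenfunction can be chosen smoothly.

We need two gauge transformations. First, multiplication of ψ(y) by $e^{cy\Omega/2}$ shifts all levels by c. It conjugates the barriers and rotates $\Lambda_1$ by elements of K. Hence $\mathcal W(t)$ is rotation invariant.

Second, multiplication of ψ by $\kappa\in K$ to the right of k replaces $g_k$ by $\kappa g_k$. It also conjugates the later barriers and rotates $\Lambda_1$, which preserves their law. Hence:

(∗) The conditional law of the levels given $g_1,\dots,g_k$ is unchanged when $g_k$ is replaced by $\kappa g_k$. For k = 0 the same holds with $\Lambda_0$ replaced by $\kappa\Lambda_0$.

*The wave equation.* Fix $\Lambda_1$ and all barriers except $g=g_k$. An element $X\in\mathfrak g$ acts on functions by $Xv(g)=\frac d{ds}v(e^{sX}g)|_{s=0}$. Define the gradient by $Xv=B(\nabla v,X)$, and introduce the Casimir operator

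$$
\Box=\sum_aX_a^2-\sum_bY_b^2 .\tag{21}
$$

Let x be a simple level. Normalise its eigenfunction by $\int|\psi|^2=2$, and put $p=\psi(k+)$. The quantity $\psi^*\Omega\psi$ is constant along the wire and vanishes at the ends, so

$$
p^*\Omega p=0 .\tag{22}
$$

Let $x_s,\psi_s,p_s$ correspond to the barrier $e^{sX}g$. The function $\psi^*\Omega\psi_s$ vanishes at both ends and has derivative $\frac12(x-x_s)\psi^*\psi_s$. Its only jump is at k, and equals $p^*\Omega(1-e^{-sX})p_s$. Summing these contributions and differentiating at s = 0, we find

$$
Xx=p^*\Omega Xp,\qquad\nabla x=pp^*\Omega .\tag{23}
$$

For two simple levels it follows that

$$
B(\nabla x_j,\nabla x_l)=-|p_j^*\Omega p_l|^2 .\tag{24}
$$

By (22), this vanishes when j = l.

**Lemma 4.** *Every simple level satisfies $\Box x=0$.*

*Proof.* At the given point g, put $H(X,Y)=\frac12\big(X(Yx)+Y(Xx)\big)$. Define a linear map $H^\sharp$ of $\mathfrak g$ by $B(H^\sharp X,Y)=H(X,Y)$. Then $\Box x=\mathrm{tr}\,H^\sharp$. We show that $H^\sharp$ is nilpotent.

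Consider the real subspace

$$
\mathfrak m=\{(pu^*+up^*)\Omega:\ u\in\mathbf F^{2W}\}\subset\mathfrak g .
$$

We have $B((pu^*+up^*)\Omega,Y)=2\,\mathrm{Re}(u^*\Omega Yp)$. Hence the orthogonal space of $\mathfrak m$ with respect to B is $\mathfrak m^\perp=\{Y\in\mathfrak g:Yp=0\}$.

Let $X\in\mathfrak m^\perp$ and $Y\in\mathfrak g$. Along $e^{sX}g$ the same function ψ remains an eigenfunction, so (23) gives $X(Yx)=0$. Up to sign, the difference $X(Yx)-Y(Xx)$ equals

$$
p^*\Omega(XY-YX)p=-(Xp)^*\Omega Yp-p^*\Omega YXp=0 .
$$

Thus $H(\mathfrak m^\perp,\mathfrak g)=0$.

Next let $X=(pu^*+up^*)\Omega\in\mathfrak m$. By (22), $Xp=pq$ with the scalar $q=u^*\Omega p$. Hence $e^{sX}p=pe^{sq}$. The function equal to ψ to the left of k and to $\psi e^{sq}$ to the right solves (19) for the barrier $e^{sX}g$, with the same x. Thus $H(X,X)=0$, and by polarisation $H(\mathfrak m,\mathfrak m)=0$.

Since B is nondegenerate, these two facts give

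$$
H^\sharp\mathfrak g\subset\mathfrak m,\qquad H^\sharp\mathfrak m\subset\mathfrak m^\perp,\qquad H^\sharp\mathfrak m^\perp=0 .
$$

Therefore $(H^\sharp)^3=0$, and the trace vanishes. ∎

Put $v(g)=\Phi(x(g))$. Wherever all levels are simple, the chain rule, Eq. (24), and Lemma 4 give

$$
\Box v=\sum_{j\ne l}(-\Phi_{jl})\,|p_j^*\Omega p_l|^2\ \ge\ 0 .\tag{25}
$$

*Multiple levels.* Let Z be the closed set of g for which some level is multiple. We show that Z does not affect (25).

The Lagrangian subspaces meeting $\Lambda_1$ in dimension d form a submanifold of codimension $d+\beta d(d-1)/2$. Indeed, in the usual charts they are graphs of Hermitian matrices of corank d. For d ≥ 2 this codimension is at least 3. The map sending (g, x) to the image of $\Lambda_0$ at the right end of the wire is a submersion, because G acts transitively. Hence the pairs (g, x) with x multiple have codimension at least 3 in $G\times\mathbf R$. Their projection Z has Hausdorff dimension at most $\dim G-2$.

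Let ρ ≥ 0 be smooth and compactly supported on G. Cover $Z\cap\mathrm{supp}\,\rho$ by finitely many balls with $\sum r_i^{\dim G-1}<\epsilon$. This gives smooth cutoffs $0\le\zeta_\epsilon\le1$ which vanish near that set, tend to 1 in measure, and have derivatives tending to zero in $L^1$. Integrate (25) against $\rho\zeta_\epsilon$ with respect to Haar measure:

$$
0\le-\int\zeta_\epsilon\,B(\nabla v,\nabla\rho)-\int\rho\,B(\nabla v,\nabla\zeta_\epsilon).
$$

Since v is locally Lipschitz, the last integral tends to zero and the first term tends to $\int v\,\Box\rho$. Thus $\Box v\ge0$ on all of G in the sense of distributions.

*Averaging.* Let u(g) be the mean of v(g) over $\Lambda_1$ and the other barriers. It is bounded and continuous, and $\Box u\ge0$ as a distribution. By (∗), $u(\kappa g)=u(g)$ for $\kappa\in K$.

Smooth it by putting $u_\rho(g)=\int u(g\gamma)\rho(\gamma)\,d\gamma$, where ρ is a smooth, compactly supported probability density. Right translations commute with □ and with the left action of K, so $u_\rho$ has the same properties. In particular $Y_bu_\rho=0$, and the wave inequality becomes

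$$
\sum_aX_a^2\,u_\rho\ge0 .\tag{26}
$$

This operator is twice the generator of (20). By Itô's formula $u_\rho(g(t))$ is a bounded submartingale, so its mean is nondecreasing in t. Letting ρ concentrate at the identity, we conclude that $\mathbb E\,\Phi(\mathcal W(t))$ is nondecreasing in each $t_k$.

*The two extremes.* Suppose that all $t_k=0$. Identify right and left moving waves so that $\Lambda_0$ is given by $\psi^+=\psi^-$. Then $\Lambda_1$ is given by $\psi^+=V\psi^-$. According to the symmetry class, V has the law of $QQ^T$, Q, or $QQ^D$, where Q is Haar unitary and D denotes the quaternion dual. These are Dyson's three circular ensembles [1,2]. The levels satisfy $\det(e^{inx}-V)=0$. After unfolding they are exactly the unfolded levels of CβE(W).

Now let all $t_k\to\infty$. Write

$$
g_k=\kappa_k'\,\mathrm{diag}(e^{A_k},e^{-A_k})\,\kappa''_k,
$$

with $\kappa'_k,\kappa''_k\in K$ and $A_k\ge0$ real diagonal. We use the law of large numbers for Brownian motion on a symmetric space of noncompact type: the radial part, divided by time, converges to an interior point of the Weyl chamber [20]. Thus all diagonal entries of $A_k$ tend to infinity.

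By (∗), applied successively for k = 0, …, n − 1, we may multiply $\Lambda_0,g_1,\dots,g_{n-1}$ on the left by independent Haar elements $\kappa_0,\dots,\kappa_{n-1}$ of K. The distance between the graph of $\kappa_kg_k$ and the subspace

$$
(\kappa_k'')^{-1}\Omega\Lambda_0\ \oplus\ \kappa_k\kappa'_k\Lambda_0
$$

then tends to zero in probability. This subspace describes a totally reflecting barrier. The segments decouple, and each has an independent uniform boundary condition at its left end. Since $\mathcal S$ depends uniformly continuously on the graphs, $\mathcal W(t)$ converges in law to a superposition of n independent copies of CβE(W).

By Theorem 2 and n applications of Lemma 2, this superposition is more homogeneous than PE(nW). We have proved the following.

**Theorem 4.** *Let β ∈ {1, 2, 4}, W ≥ 1, and n ≥ 2. Consider the wire (19) with independent DMPK barriers and an independent uniform $\Lambda_1$. If $0\le t_k\le t_k'<\infty$ for all k, then*

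$$
\mathcal W(0)\preceq\mathcal W(t)\preceq\mathcal W(t')\preceq\mathrm{PE}(nW).\tag{27}
$$

*The unfolded levels of $\mathcal W(0)$ are those of CβE(W).*

*The continuous wire.* Finally we spread a total disorder τ uniformly along the wire. The transfer matrix at unfolded energy E solves

$$
dT_E=\frac{\pi E}W\,\Omega T_E\,dy+\sqrt\tau\sum_aX_aT_E\circ d\xi_a,\qquad T_E(0)=1,\quad0\le y\le1 .\tag{28}
$$

Let $P_0,P_1$ be orthonormal frames of $\Lambda_0,\Lambda_1$, where $\Lambda_1$ is uniform and independent of the noise. The spectrum $\mathcal D(\tau)$ is the zero set of the entire function

$$
D(E)=\det[P_1^*\Omega T_E(1)P_0],
$$

counted with order. For quaternions we use the complex representation and halve the orders. Since $\Lambda_1$ is uniform, $D(0)\neq0$ almost surely.

Take $t_k=\tau/n$, and generate $g_k$ by the noise of (28) on $[(k-1)/n,k/n]$. Let $T^{(n)}_E$ be the transfer matrix of (19) at $x=2\pi E/(nW)$, and let $D_n(E)$ be the corresponding determinant. Eliminating the interior amplitudes shows that $D_n$ equals $\det(1-e^{ix/2}\mathcal S)$ up to a nonvanishing factor. Its zeros are thus the unfolded levels of the discrete wire, with the correct multiplicities.

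Put $O(y)=e^{\pi Ey\Omega/W}$. Then $O(y)^{-1}T_E(y)$ solves the linear stochastic equation with coefficients $\sqrt\tau\,O(y)^{-1}X_aO(y)$. The matrix $O(1)^{-1}T_E^{(n)}$ is the value at $y=1-1/n$ of the solution of the same equation, with y replaced by $\lceil ny\rceil/n$ in the coefficients.

These deterministic coefficients converge uniformly. Gronwall's inequality gives $T^{(n)}_E\to T_E(1)$ in $L^2$, uniformly for E in compact subsets of **C**. By Cauchy's formula, $D_n\to D$ locally uniformly in probability. By Hurwitz's theorem the levels converge. Lemma 3 applies because of the last inequality in (27), and we obtain the following.

**Theorem 5.** *Let β ∈ {1, 2, 4}, W ≥ 1, and $0\le\tau\le\tau'<\infty$. As unfolded stationary spectra,*

$$
\mathrm C\beta\mathrm E(W)=\mathcal D(0)\preceq\mathcal D(\tau)\preceq\mathcal D(\tau')\preceq\text{Poisson}.\tag{29}
$$

## V. COMPARISON

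Theorem 3 places the bulk limits of the real spectra compared in [6] in a single chain:

$$
\text{equidistant levels}\preceq\mathrm{GSE}\preceq\mathrm{GUE}\preceq\mathrm{GOE}\preceq\text{Poisson}.\tag{30}
$$

Every other value of β has its place in this chain. By (5), the following quantities are nonincreasing in β for CβE(N) and Sine$_\beta$, and nondecreasing in the disorder for the wires of Section IV:

1. The probability that an interval of given length L contains no level.
2. The number variance $\Sigma^2(L)$, and the mean of every convex function of the number of levels in the interval.
3. The mean of every continuous convex function of $E_{j+m}-E_j$, for every m.
4. The energy per level of every nonnegative, continuous, convex pair potential.
5. The mean range of the deviations $E_{j+i}-i$, $0\le i\le m$, from equidistant positions.

No growth restriction is needed here, because a continuous convex function is an increasing limit of Lipschitz convex functions. For example, the exact GUE formulae for the gap probability and the number variance are upper bounds for Sine$_\beta$ when β ≥ 2 and lower bounds when β ≤ 2, at every length L.

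For counts in several intervals, submodularity cannot be replaced by convexity. The square of the number of levels in $(0,\epsilon]\cup(1,1+\epsilon]$ has mean 4ε for equidistant levels and $2\epsilon+4\epsilon^2$ for Poisson levels. For ε < 1/2 the order is reversed.

We now return to second differences. The original form of the homogenisation law follows for all β from the log-concavity argument of [9,10]. Seen from a uniformly chosen level, the unfolded spacings $s_j$ of CβE(N), β < ∞, have on the simplex a density proportional to

$$
\prod_{j<l}\sin^\beta\big(\pi(s_j+\dots+s_{l-1})/N\big).
$$

This density is log-concave. By Prékopa's theorem [21], every finite difference of consecutive levels has a log-concave law. Reflection of the spectrum changes the sign of differences of even order. Their laws are therefore symmetric and unimodal, with a mode at the origin. By Lemma 3 the same holds for Sine$_\beta$.

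Our theorems add two monotonicity statements. For N = 3 one has $\sum_j(\Delta^2E_j)^2=3\sum_js_j^2-9$, so the mean square second difference of CβE(3) is strictly decreasing in β. For general N, let φ be twice continuously differentiable with $0\le\varphi''\le2$. Then

$$
\varphi(\Delta^2E_j)+(E_{j+2}-E_j-2)^2\tag{31}
$$

has nonpositive mixed derivatives. Its mean is therefore monotone in all our theorems.

The second term of (31) cannot be dropped on the strength of the order ⪯ alone. On an unfolded circle of length 4, superpose two independently and uniformly rotated pairs of levels, one with spacings 2, 2 and the other with spacings $2(1\pm\delta)$. Call this ensemble $\mathcal A_\delta$. Lemmas 1 and 2 give $\mathcal A_0\preceq\mathcal A_\delta$.

With c uniform on [0, 1], the four half-spacings are $(c,\,1+\delta-c,\,c-\delta,\,1-c)$ for c > δ, and $(c,\,1,\,\delta-c,\,1-\delta)$ for c < δ. Integration over c gives

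$$
\langle(\Delta^2E)^2\rangle=\tfrac43-2\delta^2(1-\delta).\tag{32}
$$

For 0 < δ < 1 the less homogeneous ensemble has the smaller mean square second difference. We have not decided whether $\langle\varphi(\Delta^2E)\rangle$ is nevertheless monotone in β within the family (1) for every convex φ.

With homogeneity measured by the submodular statistics of Section II, we can formulate the comparative law: *The levels of the circular β ensembles and of their bulk limits become more homogeneous as the temperature is lowered, and the levels of the isotropic wire become more homogeneous as the disorder is reduced.* In the language of the Coulomb gas, every measure of inhomogeneity is nonnegatively correlated with the electrostatic energy (2), at every temperature and for every number of charges.
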